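\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\x{{\bf x}} \def\y{{\bf y}} \def\z{{\bf z}}
\def\bu{{\bf u}} \def\bv{{\bf v}} \def\g{{\bf g}} \def\h{{\bf h}}
\def\bc{{\bf c}} \def\bd{{\bf d}}
\def\mE{{\mathbb E}} \def\mR{{\mathbb R}} \def\mP{{\mathbb P}} \def\sE{{\mathsf E}}
\def\cK{{\mathcal K}} \def\cP{{\mathcal P}} \def\cU{{\mathcal U}}
\def\cT{{\mathcal T}} \def\cL{{\mathcal L}} \def\cG{{\mathcal G}}
\def\OPT{\mathrm{OPT}}
\def\eps{\varepsilon}

\begin{document}

\title{A computational phase transition for the largest average submatrix\\ in the linear regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We consider the search for the $\beta n\times\beta n$ submatrix of largest average in an $n\times n$ Gaussian matrix. Stojnic \cite{Sto26} recently bounded the optimum in this linear regime and left open whether the regime has a statistical-computational gap (SCG).

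We show that the answer depends on $\beta$. 1) For every $\beta\geq 1/4$ there is no gap: for each $\eps>0$, an algorithm with running time $O(n^2)$ finds a submatrix whose average is at least $1-\eps$ times the largest one. No conjecture on replica symmetry breaking is assumed. 2) For every $\beta\leq 1/41$ there is a gap for Lipschitz algorithms, the class to which the first algorithm belongs: all of them miss the optimum by a constant factor. 3) For every $\beta$, we give a necessary and sufficient scalar condition for Lipschitz algorithms to reach the Parisi value of the problem. The negative results come from applying random duality to the infinitesimal increments of an algorithm.

\vspace*{0.25in} \noindent {\bf Index Terms: Largest average submatrix; Statistical-computational gap; Message passing; Random duality theory (RDT)}.

\section{Introduction}

A random optimization problem has two natural values: its optimum, and the best value that an efficient algorithm can find. When they differ by a constant factor, the problem is said to have a statistical-computational gap (SCG). The two values agree in the Sherrington--Kirkpatrick (SK) model \cite{Mon19,Lop26a}. In many other models, broad classes of algorithms provably fall short \cite{Gam21,HS25}.

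The largest average submatrix problem (LASP) arose in biclustering \cite{SWPN09}. For very small submatrices it is a standard example of the second kind \cite{GL18,BGG26}. Less is known when the submatrix occupies a fixed fraction $\beta$ of the rows and columns. Stojnic \cite{Sto26} derived upper bounds in this regime by Random Duality Theory (RDT). He observed that a simple heuristic comes within about one percent of them for $\beta\geq0.7$, and suggested that the gap is absent or negligible there.

We prove that the gap is exactly zero for all $\beta\geq1/4$, and that it is positive for Lipschitz algorithms when $\beta\leq 1/41$. The computational nature of the problem therefore changes inside the linear regime.

\section{Preliminaries, prior work, and contributions}

\subsection{Mathematical setup}
\label{sec:setup}

Fix $\beta\in(0,1)$, put $k=\lfloor\beta n\rfloor$, and let $A\in\mR^{n\times n}$ have independent standard normal entries. The largest average is
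\[
\xi=\frac1{k^2}\max_{|I_1|=|I_2|=k}\ \sum_{i\in I_1,\,j\in I_2}A_{ij}.
\]
We use the normalization
\[
G=\frac A{\sqrt n},\qquad H(\x,\y)=\frac1n\,\y^TG\x,\qquad
\cK=\Big\{\x\in[0,1]^n:\sum_i\x_i=k\Big\}.
\]
Any pair in $\cK^2$ can be rounded to a submatrix without lowering $H$: take the $k$ rows on which $G\x$ is largest, and then the best $k$ columns for those rows. Hence
\[
\OPT_n:=\max_{\cK^2}H=(k/n)^2\sqrt n\,\xi ,
\]
and we may regard an algorithm as a map $A\mapsto(\x,\y)\in\cK^2$.

Following \cite{HS25}, an algorithm is \emph{$L$-Lipschitz} if this map is $L$-Lipschitz from the Frobenius norm to the Euclidean norm $|\cdot|$. A randomized algorithm is $L$-Lipschitz if this holds for each value of its seed. The operator norm satisfies $\|G\|\leq3$ outside an event of exponentially small probability. A method that is Lipschitz on the convex set $\{\|G\|\le 3\}$ becomes globally Lipschitz when $A$ is first projected onto that set, and we identify the two. In this sense the class contains projected gradient ascent and approximate message passing (AMP) with Lipschitz nonlinearities, run for any bounded number of steps.

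We write w.h.p.\ for ``with probability tending to one''. On $[0,1]^n\times[0,1]^n$ we have
\begin{equation}\label{eq:lip}
|H(\x,\y)-H(\x',\y')|\leq\|G\|\,\big(|\x-\x'|+|\y-\y'|\big)/\sqrt n .
\end{equation}
So changing $k$ by $\eps n$ and projecting onto the new polytope changes $H$ by $O(\|G\|\sqrt\eps)$.

\subsection{Relevant prior work}

\noindent\underline{\textbf{\emph{Sublinear regime:}}} The optimum for small $k$ was determined in \cite{BDN17}. Gamarnik and Li \cite{GL18} gave a greedy algorithm that achieves the fraction $2\sqrt2/3$ of it, and proved an overlap gap property at a higher level. Bhamidi, Gamarnik and Gong \cite{BGG26} showed that this fraction is optimal among online algorithms. Tensors of large order are treated in \cite{HK25}.

\vspace{.1in}
\noindent\underline{\textbf{\emph{Linear regime:}}} The replica analysis of Erba et al.\ \cite{EKOZ24} predicts a continuous transition to full replica symmetry breaking for large $\beta$, and a discontinuous transition for small $\beta$. Our results confirm the algorithmic picture that this suggests. Principal submatrices of a symmetric matrix have a Parisi formula \cite{Pan05,JS21}, and their planted version is studied in \cite{GJS21}. The upper bounds of \cite{Sto26} cover all rectangular shapes. None of these works proves or disproves an SCG for the LASP at a given $\beta$.

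\vspace{.1in}
\noindent\underline{\textbf{\emph{Algorithms for spin glasses:}}} Incremental optimization is due to Subag \cite{Sub21} and, in AMP form, to Montanari \cite{Mon19}; see also \cite{AMS21}. Sellke \cite{Sel24} handled external fields by first running Bolthausen's iteration \cite{Bol14}. Our algorithm has this two-phase design. Such algorithms are optimal when the Parisi measure has no gap in its support. Huang and Sellke proved matching bounds for Lipschitz algorithms in even one-species models \cite{HS25} and in multi-species spherical models \cite{HS23}. Neither result covers the LASP, which is both bipartite and discrete. From them we borrow the ideas of following an algorithm along correlated inputs and of using concentration uniformly over its current state.

\vspace{.1in}
\noindent\underline{\textbf{\emph{Parisi measures and non-convex models:}}} We rely on two recent advances. Lopatto proved that the Parisi measure of the SK model has connected support, first without a field \cite{Lop26a} (see \cite{Che26} for zero temperature) and then with a deterministic field \cite{Lop26b}. We use his main moment inequality. Boursier and Mourrat \cite{BM26}, extending \cite{CIM26}, found the free energy of non-convex Ising models at fixed magnetization. We use their formula and a convexity property that underlies it.

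\subsection{Our contributions}

\begin{itemize}
\item No gap for $\beta\geq1/4$ (Theorem \ref{thm:easy}): A $(1-\eps)$-optimal submatrix can be found w.h.p.\ in $O(n^2)$ operations. The constant $1/4$ has a structural origin. In $\pm1$ variables the LASP is a bipartite spin glass in a Gaussian field of variance $4\beta-1$, and both \cite{Lop26b} and \cite{BM26} can be applied when this number is nonnegative.

\item A gap for $\beta\leq1/41$ (Theorem \ref{thm:hard}): Every algorithm with Lipschitz constant $o(n^{1/8})$ stays below $(1-\delta)\OPT_n$, where $\delta>0$ depends only on $\beta$.

\item A criterion for every $\beta$ (Theorem \ref{thm:crit}): Lipschitz algorithms reach the Parisi value exactly when a scalar martingale satisfies $\mE M_s^2=s$ wherever the order parameter is positive. This value is a lower bound on the optimum for all $\beta$, and equals it for $\beta\geq1/4$ (Theorem \ref{thm:value}).

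\item RDT for algorithms (Section \ref{sec:hard}): We reveal $A$ along a Brownian path and apply the Gaussian comparison of plain RDT at each instant. This needs neither a tree of solutions nor a convex covariance.
\end{itemize}

\section{Characterizing $\xi$ via a scalar problem}

\subsection{Setting up the Parisi functional}

For $\lambda\in(0,\infty)$ let $f_\lambda(x)=\lambda^{-1}\log(1+e^{\lambda x})$, and let $f_\infty(x)=\max(x,0)$. Call $\gamma:[0,\beta)\to[0,\infty)$ \emph{admissible} if it is right-continuous, integrable, and of bounded variation on compact subintervals. Let $\cU_\lambda$ be the set of nondecreasing admissible $\gamma\leq\lambda$. For finite $\lambda$ we only use $\gamma\in\cU_\lambda$. Let $\Phi$ solve
\[
\Phi_s+\tfrac12\big(\Phi_{xx}+\gamma(s)\Phi_x^2\big)=0,\qquad\Phi(\beta,\cdot)=f_\lambda,
\]
and define
\begin{equation}\label{eq:parisi}
\Psi_\lambda(\gamma)=\min_{h\in\mR}\{\Phi(0,h)-\beta h\},\qquad
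\cP_\lambda(\gamma)=\Psi_\lambda(\gamma)-\frac12\int_0^\beta s\gamma(s)\,ds,\qquad
P_\lambda=\inf_{\cU_\lambda}\cP_\lambda .
\end{equation}
We drop the subscript when $\lambda=\infty$. With the minimizing $h$ and a Brownian motion $W$, let
\[
dX_s=\gamma(s)\Phi_x(s,X_s)\,ds+dW_s,\quad X_0=h,\qquad
(M_s,C_s,D_s)=(\Phi_x,\Phi_{xx},\Phi_{xxx})(s,X_s),\qquad\Gamma(s)=\mE M_s^2 .
\]
Then $M_0=\beta$. Throughout we write $\omega=4\beta-1$.

A change of variables leads to the Parisi equation for $\pm1$ spins,
\begin{equation}\label{eq:ising}
U_t+\tfrac12\big(U_{zz}+\theta(t)U_z^2\big)=0,\qquad U(T,z)=\log\cosh z .
\end{equation}
Let $\lambda<\infty$ and put $I(s)=\int_s^\beta\gamma$, $t=\lambda^2s/4$, $T=\lambda^2\beta/4$ and $\theta(t)=\gamma(s)/\lambda$. Substitution gives
\begin{align}
\Phi(s,x)&=\frac x2+\frac{I(s)}8+\frac1\lambda\Big[\log2+U\Big(t,\frac{\lambda x}2+\frac{\lambda I(s)}4\Big)\Big],\label{eq:change}\\
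\Psi_\lambda(\gamma)&=\frac\omega8\int_0^\beta\gamma+\frac1\lambda\Big[\log2+\min_z\{U(0,z)-(2\beta-1)z\}\Big].\label{eq:change2}
\end{align}
The process $Y_t=\lambda X_s/2+\lambda I(s)/4$ has drift $\theta U_z$ and unit diffusion coefficient in the time $t$, and $U_z(t,Y_t)=2M_s-1$. For $\lambda=\infty$, the last term of (\ref{eq:change}) becomes $U(s/4,x/2+I(s)/4)$, with coefficient $\gamma$ and terminal condition $|z|$.

The following standard facts therefore carry over. See \cite{AC15,JT16} for $\lambda<\infty$, and \cite{CHL18} and \cite[Section 6]{AMS21} for $\lambda=\infty$.

\begin{enumerate}
\item[(F1)] For $s<\beta$, $\Phi_x(s,\cdot)$ increases from $0$ to $1$, and $\Phi_{xx}>0$. All $x$-derivatives of $\Phi$ are bounded and continuous on $[0,s]\times\mR$, and up to $s=\beta$ if $\lambda<\infty$. The functional $\Psi_\lambda$ is Lipschitz in $L^1$, and $0\leq\Psi_\lambda-\Psi\leq\lambda^{-1}\log2$.
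\item[(F2)] $dM=C\,dW$ and $dC=-\gamma C^2ds+D\,dW$. In particular $\Gamma'=\mE C^2$.
\item[(F3)] If $W$ is a Brownian motion in some filtration and $m$ is progressively measurable with values in $[0,1]$, then $\Phi(0,h)\geq\mE\big[f_\lambda(h+W_\beta+\int\gamma m)-\frac12\int\gamma m^2\big]$. Equality holds for $m=M$.
\item[(F4)] At $\gamma\in\cU_\lambda$ and fixed $h$, the one-sided derivative of $\Phi(0,h)$ in the direction $\tilde\gamma-\gamma$ is $\frac12\int(\tilde\gamma-\gamma)\Gamma$. This holds for $\tilde\gamma\in\cU_\lambda$. If $\lambda=\infty$, it also holds for admissible $\tilde\gamma$ that differ from $\gamma$ by a step function with compact support in $[0,\beta)$.
\end{enumerate}

\begin{lemma}\label{lem:mart}
Let $m$ be a right-continuous $[0,1]$-valued martingale with mean $\beta$, in a filtration in which $W$ is a Brownian motion. For every admissible $\gamma$,
\begin{equation}\label{eq:weak}
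\mE[m_\beta W_\beta]+\frac12\int_0^\beta\gamma(s)\,\mE m_s^2\,ds\leq\Psi(\gamma).
\end{equation}
For $\lambda\in(0,\infty]$ and $\gamma\in\cU_\lambda$,
\begin{equation}\label{eq:strong}
\cP_\lambda(\gamma)\leq\mE[M_\beta W_\beta]+\frac12\int_0^\beta\gamma(s)(\Gamma(s)-s)\,ds+\frac{\log2}\lambda .
\end{equation}
\end{lemma}

\begin{proof}
The martingale property gives $\mE[m_\beta(h+W_\beta+\int\gamma m)]=\beta h+\mE[m_\beta W_\beta]+\int\gamma\,\mE m_s^2$. For (\ref{eq:weak}), use (F3) and $f_\infty(x)\geq m_\beta x$. For (\ref{eq:strong}), use the equality in (F3) and $f_\lambda(X_\beta)\leq M_\beta X_\beta+\lambda^{-1}\log2$.
\end{proof}

\subsection{Handling the minimizers}

\begin{lemma}\label{lem:min}
(i) For $\lambda<\infty$, the infimum $P_\lambda$ is attained. Let $\gamma$ be a minimizer, and let $\mu$ be the probability measure on $[0,\beta]$ with $\mu[0,s]=\gamma(s)/\lambda$ for $s<\beta$. Then $\operatorname{supp}\mu\subset(0,\beta)$, and
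\[
\Gamma(s)=s\ \text{ and }\ \Gamma'(s)\leq1\ \text{ on }\operatorname{supp}\mu,\qquad
\int\gamma(s)(\Gamma(s)-s)\,ds\leq0,\qquad\int\gamma\leq1 .
\]
(ii) We have $P_\lambda\geq P>0$, and the infimum $P$ is attained. Every minimizer satisfies $\int\gamma(s)(\Gamma(s)-s)\,ds=0$, and $s_0:=\inf\{s:\gamma(s)>0\}$ lies in $(0,\beta)$.
\end{lemma}

\begin{proof}
Put $V(s)=\int_s^\beta(\Gamma(r)-r)\,dr$, so that $V'(0)=-\beta^2$. A minimizer $\gamma$ and its $h$ minimize jointly in (\ref{eq:parisi}), so we may vary $\gamma$ with $h$ fixed.

(i) A minimizer exists because $\cU_\lambda$ is compact in $L^1$. By (F4), $\int V\,d\tilde\mu\geq\int V\,d\mu$ for every probability measure $\tilde\mu$. Thus $\mu$ is supported on the global minima of $V$. These are interior points, since $V'(0)<0$ and $V'(\beta)=\mE M_\beta(1-M_\beta)>0$. At such points $\Gamma(s)=s$ and $\Gamma'(s)\leq1$. Also $\int\gamma(\Gamma-s)=\lambda\min V\leq\lambda V(\beta)=0$. Finally, let $s_0=\min\operatorname{supp}\mu$. By (F2) and $C_\beta=\lambda M_\beta(1-M_\beta)$,
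\[
1\geq\mE C_{s_0}=\lambda(\beta-\Gamma(\beta))+\int\gamma\Gamma'
=\lambda\int(\beta-\Gamma(s))\,\mu(ds)=\lambda\int(\beta-s)\,\mu(ds)=\int\gamma .
\]

(ii) By (F1) and truncation of $\gamma$, we have $P_\lambda\geq P$ and $P_\lambda\to P$. Let $\gamma_\lambda$ be minimizers from (i). They satisfy $\gamma_\lambda(s)\leq1/(\beta-s)$, so a subsequence converges a.e.\ to some $\gamma$. By Fatou's lemma $\gamma\in\cU$. Let $M$ and $\Gamma$ belong to this $\gamma$, with $\lambda=\infty$.

Fix $s_1<\beta$. Let $m$ follow $M$ until time $s_1$, jump at that time to a Bernoulli$(M_{s_1})$ variable, and then stay constant. After the jump, $\mE m_s^2=\beta\geq s$. So (\ref{eq:weak}) gives
\[
P_\lambda\geq\cP(\gamma_\lambda)\geq\mE[M_{s_1}W_{s_1}]+\frac12\int_0^{s_1}\gamma_\lambda(s)(\Gamma(s)-s)\,ds .
\]
Let $\lambda\to\infty$ and then $s_1\uparrow\beta$. By (\ref{eq:strong}) we obtain $P\geq\cP(\gamma)$, so $\gamma$ is a minimizer.

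Now take any minimizer. The directions ${\bf 1}_{[s,\beta)}$ and $\pm\gamma$ in (F4) give $V\geq0$ and $\int V\,d\gamma=\int\gamma(\Gamma-s)=0$. Since $V'(0)<0$, we have $V(0)>0$, and hence $s_0>0$. If $\gamma\equiv0$, then $M_s=\mP(h+W_\beta>0\mid W_s)$, and $\beta-\Gamma(s)=\mE M_s(1-M_s)$ is of order $\sqrt{\beta-s}$. This makes $V$ negative near $\beta$, which is impossible. So $s_0<\beta$. Lastly, (\ref{eq:weak}) gives $P\geq\mE[M_\beta W_\beta]=\int\mE C_s\,ds>0$.
\end{proof}

\subsection{Determining the optimal value}

The first result that we quote is the case of the alphabet $\{0,1\}$ in \cite[Theorem 1.2]{JS21}. The Lagrange multiplier and the terminal atom that appear there combine into our $h$. The constraint there allows $o(N)$ additional or missing ones, which is immaterial by the analogue of (\ref{eq:lip}).

\begin{theorem}[\cite{JS21}]\label{thm:js}
Consider the centered Gaussian process on $\{\x\in\{0,1\}^N:\sum_i\x_i=\lfloor\beta N\rfloor\}$ with covariance $Nr^2/2$, where $r=\x^T\x'/N$. Its expected maximum, divided by $N$, tends to $P$.
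\end{theorem}

\begin{theorem}[{\cite[Theorem 1.2 and Section 6]{BM26}}]\label{thm:bm}
Let $\bar m\in(-1,1)$.

(a) Split $N$ spins $\sigma_j=\pm1$ into species with limiting proportions $\rho_i>0$. Let $R_i$ be the sum of $\sigma_j\sigma_j'/N$ over species $i$. Let $H_N$ be a centered Gaussian process with covariance $N\kappa(R)$, where $\kappa$ is a polynomial with nonnegative coefficients and $\kappa(0)=0$. Restrict each species to a fixed magnetization that tends to $\bar m$. Then, for $t\geq0$,
\[
\lim_{N\to\infty}-\frac1N\mE\log\sum_\sigma2^{-N}e^{\sqrt{2t}H_N(\sigma)-Nt\kappa(\rho)}
=\sup_{\mathsf p}\inf_{\mathsf q}\Big\{\sum_i\Big(\rho_i\,g_{\bar m}(\mathsf q_i)-\int_0^1\mathsf p_i\mathsf q_i\Big)+t\int_0^1\kappa(\mathsf p)\Big\}.
\]
Here $\mathsf p_i$ and $\mathsf q_i$ range over bounded nondecreasing paths $[0,1)\to[0,\infty)$, and the functional $g_{\bar m}$ depends only on $\bar m$.

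(b) Let $\theta$ in (\ref{eq:ising}) be the distribution function of a probability measure on $[0,T]$. Then $\min_z\{U(0,z)-\bar mz\}$ is a concave function of the quantile function of that measure.
\end{theorem}

\begin{theorem}\label{thm:value}
For every $\beta\in(0,1)$, $\liminf_n\mE\,\OPT_n\geq2P$. For $\beta\geq1/4$, $\lim_n\mE\,\OPT_n=2P$, and $\sqrt n\,\xi\to2P/\beta^2$ in probability.
\end{theorem}

\begin{proof}
On the vertices of $\cK^2$, the process $nH$ has covariance $nr_1r_2$, where $r_1=\x^T\x'/n$ and $r_2=\y^T\y'/n$. We have $r_1r_2\leq(r_1^2+r_2^2)/2$, with equality on the diagonal. Slepian's lemma compares $nH$ with the sum of two independent copies of the process in Theorem \ref{thm:js}, and gives the lower bound. Comparisons of this type appear in \cite{BS25}.

Now let $\beta\geq1/4$, so that $\omega\geq0$. Pass to the $N=2n$ spins $(2\x-{\bf 1},2\y-{\bf 1})$. Then $r_i=(2R_i+\omega)/4+O(1/n)$, and
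\[
nr_1r_2=N\kappa(R_1,R_2)+\frac{N\omega^2}{32}+O(1),\qquad
\kappa(R_1,R_2)=\frac{R_1R_2}8+\frac{\omega(R_1+R_2)}{16}.
\]
In the same way, the process of Theorem \ref{thm:js} has covariance $N\kappa_1(R)+N\omega^2/32+O(1)$, where $\kappa_1(R)=\kappa(R/2,R/2)$. An additive constant in the covariance does not affect an expected maximum, and the $O(1)$ terms change it by $O(\sqrt N)$ \cite{Cha05}.

Both $\kappa$ and $\kappa_1$ have nonnegative coefficients, so Theorem \ref{thm:bm}(a) applies to both, with $\bar m=2\beta-1$. In the formula for $\kappa$, restrict the supremum to pairs $(\mathsf p/2,\mathsf p/2)$. The result is the formula for $\kappa_1$. Hence the limit of $N^{-1}\mE\log\sum e^{\sqrt{2t}H_N}$ for $\kappa$ is at most the one for $\kappa_1$. Divide by $\sqrt{2t}$ and let $t\to\infty$. This gives $\limsup_n\mE\,\OPT_n\leq2P$. Convergence in probability follows because $\OPT_n$ is $n^{-1/2}$-Lipschitz in $A$.
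\end{proof}

\begin{remark}
In the square case, the plain and lifted bounds of \cite{Sto26} are the values of $2\cP(\gamma)/\beta^2$ at $\gamma\equiv0$ and at the best constant $\gamma\equiv c_3/\beta$. By Lemma \ref{lem:min}(ii), no constant is a minimizer. So neither bound is tight for any $\beta\geq1/4$.
\end{remark}

\section{Reaching $\xi$ via message passing}

\subsection{Excluding gaps in the support}

The next statement is the case of a locally constant coefficient in \cite[Theorem 2.3 and Lemma 2.1]{Lop26b}. It is stated there for $Y_0>0$, and $Y_0<0$ follows by reflection. It does not require $\theta$ to minimize any functional.

\begin{theorem}[\cite{Lop26b}]\label{thm:lop}
Let $\theta:[0,T]\to[0,1]$ be nondecreasing and let $U$ solve (\ref{eq:ising}). Let $dY_t=\theta(t)U_z(t,Y_t)\,dt+dW_t$ with deterministic $Y_0\neq0$, and put $Q(t)=\mE U_z(t,Y_t)^2$. On an open interval where $\theta$ is constant, $Q$ is smooth, and
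\[
Q(t)-tQ'(t)\leq0\quad\text{and}\quad Q''(t)=0\qquad\Longrightarrow\qquad Q'''(t)>0 .
\]
\end{theorem}

\begin{lemma}\label{lem:conn}
Let $\beta\geq1/4$, $\beta\neq1/2$ and $\lambda<\infty$. The support of the measure $\mu$ in Lemma \ref{lem:min}(i) is an interval $[s_0,s_1]$, possibly a single point.
\end{lemma}

\begin{proof}
Suppose that $r<r'$ lie in the support and that $\mu((r,r'))=0$. Put $\Lambda(s)=\Gamma(s)-s\Gamma'(s)$. By Lemma \ref{lem:min}(i), $\Lambda\geq0$ at both endpoints, and
\[
\int_r^{r'}\frac{\Lambda(s)}{s^2}\,ds=\frac{\Gamma(r)}r-\frac{\Gamma(r')}{r'}=0 .
\]
Thus $\Lambda$ attains its minimum over $[r,r']$ at an interior point $s$, and $\Lambda(s)\leq0$. Since $\Lambda'=-s\Gamma''$, we have $\Gamma''(s)=0$ and $\Gamma'''(s)\leq0$.

Apply the change of variables (\ref{eq:change}). We have $Y_0\neq0$ because $U_z(0,Y_0)=2\beta-1\neq0$. Moreover
\[
Q(t)=\mE(2M_s-1)^2=4\Gamma(s)-\omega,\qquad Q(t)-tQ'(t)=4\Lambda(s)-\omega\leq0 .
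\]
Theorem \ref{thm:lop} gives $\Gamma'''(s)>0$, a contradiction.
\end{proof}

\subsection{Following the martingale}

We use the state evolution theorem for AMP \cite{JM13,GB23} in the following form. Let $F_j:\mR^{j+1}\to\mR$ be bounded smooth functions with bounded derivatives. Let $Z_0$ be standard normal, and let $(Z_j)_{j\geq1}$ be the centered Gaussian sequence, independent of $Z_0$, defined by
\begin{equation}\label{eq:se}
\mE Z_{i+1}Z_{j+1}=\mE F_iF_j,\qquad F_j=F_j(Z_0,\dots,Z_j).
\end{equation}
Put $o_{ji}=\mE\,\partial_iF_j$. Starting from independent standard Gaussian seeds $\z^0,\hat\z^0\in\mR^n$, iterate
\begin{align*}
\x^j&=F_j(\z^0,\dots,\z^j),&\z^{j+1}&=G^T\y^j-\sum_{i=1}^jo_{ji}\,\x^{i-1},\\
\y^j&=F_j(\hat\z^0,\dots,\hat\z^j),&\hat\z^{j+1}&=G\x^j-\sum_{i=1}^jo_{ji}\,\y^{i-1},
\end{align*}
with $F_j$ acting coordinatewise. Then the empirical laws of $(\z^0,\dots,\z^j)$ and of $(\hat\z^0,\dots,\hat\z^j)$ converge in probability, in Wasserstein-2 distance, to the law of $(Z_0,\dots,Z_j)$. By (\ref{eq:se}) and Gaussian integration by parts,
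\begin{equation}\label{eq:energy}
H(\x^j,\y^j)\longrightarrow\mE F_jZ_{j+1}+\sum_{i=1}^jo_{ji}\,\mE F_jF_{i-1}=2\,\mE F_jZ_{j+1}.
\end{equation}
The functions $F_j$ below do not depend on $n$, and we count an evaluation of one of them as $O(1)$ operations.

\begin{lemma}\label{lem:amp}
Let $\lambda\in(0,\infty]$, $\gamma\in\cU_\lambda$ and $0<s_0\leq s_1<\beta$. Suppose that $\gamma=0$ on $[0,s_0)$, that $\Gamma(s)=s$ on $[s_0,s_1]$, and that $\Gamma'(s_0)\leq1$. For every $\eps>0$, some $O(1)$-Lipschitz algorithm uses $O(n^2)$ operations and achieves $H\geq2\,\mE[M_{s_1}W_{s_1}]-\eps$ w.h.p.
\end{lemma}

\begin{proof}
\emph{First phase.} Put $\psi(w)=\Phi_x(s_0,h+w)$, so that $M_{s_0}=\psi(W_{s_0})$. Take $F_0=\sqrt{s_0}$ and $F_j=\psi(Z_j)$ for $1\leq j\leq K$. Since $\Gamma(s_0)=s_0$, each of $Z_1,\dots,Z_{K+1}$ has variance $s_0$.

For $s\leq s_0$ we have $\Gamma(s)=\mE\big(\mE[\psi(W_{s_0})\mid W_s]\big)^2$. So the covariances $\varrho_j=\mE Z_jZ_{j+1}$ satisfy $\varrho_1=\beta\sqrt{s_0}\in[0,s_0]$ and $\varrho_{j+1}=\Gamma(\varrho_j)$. The Hermite expansion of the nonlinear function $\psi$ shows that $\Gamma$ is increasing and strictly convex on $[0,s_0]$. As $\Gamma'(s_0)\leq1$, it follows that $\Gamma(s)>s$ on $[0,s_0)$. Hence $\varrho_K\to s_0$ as $K\to\infty$. If $s_1=s_0$, we skip the second phase and put $J=0$.

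\emph{Second phase.} Let $J$ be a large power of $2$. Put $\delta=(s_1-s_0)/J$, $t_\ell=s_0+\ell\delta$, $\Delta_\ell=W_{t_{\ell+1}}-W_{t_\ell}$ and $\cG=\sigma(W_{t_0},\dots,W_{t_J})$. The variable $\hat\pi_\ell=\mE[M_{t_{\ell+1}}-M_{t_\ell}\mid\cG]$ is a function of $(W_{s_0},\Delta_0,\dots,\Delta_\ell)$, and has mean zero in its last argument. It satisfies $\mE\hat\pi_\ell^2\leq\delta$. By martingale convergence,
\[
\sum_{\ell<J}\big(\delta-\mE\hat\pi_\ell^2\big)=\mE\big(M_{s_1}-\mE[M_{s_1}\mid\cG]\big)^2\longrightarrow0\qquad(J\to\infty).
\]
Approximate each $\hat\pi_\ell$ in $L^2$, center the approximation in its last argument, and rescale it. This gives bounded smooth functions $\pi_\ell$ with bounded derivatives, with mean zero in the last argument, and with $\mE\pi_\ell^2=\delta$. The errors $\pi_\ell-\hat\pi_\ell$ are orthogonal, and $(\sqrt\delta-\|\hat\pi_\ell\|_2)^2\leq\delta-\mE\hat\pi_\ell^2$. So we can arrange that
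\begin{equation}\label{eq:approx}
\Big\|\psi(W_{s_0})+\sum_{\ell<J}\pi_\ell-M_{s_1}\Big\|_2\longrightarrow0\qquad(J\to\infty).
\end{equation}

In the iteration, put $\Delta_0'=\sqrt\delta\,Z_0$ and $\Delta_\ell'=Z_{K+\ell+1}-Z_{K+\ell}$ for $\ell\geq1$, and take
\[
F_{K+\ell+1}=F_{K+\ell}+\pi_\ell(Z_K,\Delta'_0,\dots,\Delta'_\ell),\qquad0\leq\ell<J .
\]
We claim that $\Delta'_\ell$ is $N(0,\delta)$ and is independent of $Z_1,\dots,Z_{K+\ell}$ and of the earlier $\Delta'_i$. This is clear for $\ell=0$. If it holds up to $\ell$, then $\mE\pi_\ell^2=\delta$ and $\mE\pi_\ell F_j=0$ for $j\leq K+\ell$. By (\ref{eq:se}), it holds for $\ell+1$.

We may therefore identify $(Z_K,\Delta'_0,\dots,\Delta'_{J-1})$ with $(W_{s_0},\Delta_0,\dots,\Delta_{J-1})$. Then
\[
Z_{K+J+1}-W_{s_1}=(Z_{K+1}-Z_K)+\Delta'_J-\Delta'_0
\]
has second moment $2(s_0-\varrho_K)+2\delta$.

\emph{Output.} By (\ref{eq:energy}) and (\ref{eq:approx}), the limit of $H(\x^{K+J},\y^{K+J})$ can be made arbitrarily close to $2\,\mE[M_{s_1}W_{s_1}]$. The variable $M_{s_1}$ lies in $[0,1]$ and has mean $\beta$. So w.h.p.\ both vectors are within an arbitrarily small multiple of $\sqrt n$ of $\cK$, and projecting them onto $\cK$ changes $H$ arbitrarily little.

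The algorithm consists of a bounded number of matrix-vector products, coordinatewise maps and two projections. Since $|\x^j|,|\y^j|=O(\sqrt n)$, induction on $j$ shows that it is $O(1)$-Lipschitz in $A$ on $\{\|G\|\leq3\}$.
\end{proof}

Combining the two lemmas gives the first main result.

\begin{theorem}\label{thm:easy}
Let $\beta\in[1/4,1)$ and $\eps>0$. There is a randomized algorithm that uses at most $C(\beta,\eps)\,n^2$ operations and returns, w.h.p., a $k\times k$ submatrix of $A$ with average at least $(1-\eps)\xi$. This value is already reached before rounding, by an $O(1)$-Lipschitz algorithm.
\end{theorem}

\begin{proof}
Let $\beta\neq1/2$ and $\lambda<\infty$, and let $\gamma$ minimize $\cP_\lambda$. By Lemmas \ref{lem:min}(i) and \ref{lem:conn}, the hypotheses of Lemma \ref{lem:amp} hold with $[s_0,s_1]=\operatorname{supp}\mu$. By (\ref{eq:strong}) and Lemma \ref{lem:min}, we have $\mE[M_\beta W_\beta]\geq P-\lambda^{-1}\log2$. Since $\gamma=\lambda$ on $[s_1,\beta)$ and $\int\gamma\leq1$,
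\[
\mE[M_\beta W_\beta]-\mE[M_{s_1}W_{s_1}]\leq\sqrt{(\Gamma(\beta)-s_1)(\beta-s_1)}\leq\beta-s_1\leq1/\lambda .
\]
So Lemma \ref{lem:amp} gives $H\geq2P-4/\lambda$ w.h.p., while $\OPT_n\to2P>0$ by Theorem \ref{thm:value}. Take $\lambda$ large and round as in Section \ref{sec:setup}. For $\beta=1/2$, run the algorithm for a nearby proportion, project onto $\cK$, and use (\ref{eq:lip}).
\end{proof}

\section{Upper-bounding Lipschitz algorithms via RDT}
\label{sec:hard}

The argument has four steps, parallel to those used for $\xi$ in \cite{Sto26}:
\begin{enumerate}
\item \emph{Finding a martingale representation of the algorithm's value}
\item \emph{Determining the random dual of one increment}
\item \emph{Handling the resulting scalar problem}
\item \emph{Checking whether the bound is tight.}
\end{enumerate}
Throughout, $1\leq L\leq n^{1/4}$, and the constants in $O(\cdot)$ are absolute. By conditioning on the seed, it suffices to treat deterministic algorithms. By (\ref{eq:lip}) we may also assume that the entries of $\x$ and of $\y$ sum exactly to $\beta n$. This changes $\mE H$ by $O(n^{-1/2})$.

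\subsection{Finding a martingale representation}

Let $(A_t)_{t\in[0,1]}$ be a matrix of independent Brownian motions with $A_1=A$. For an $L$-Lipschitz algorithm $(\x,\y)$, put
\[
\x_t=\mE[\x\mid A_t],\qquad\y_t=\mE[\y\mid A_t],\qquad
R_x(t)=\frac{\mE|\x_t|^2}n,\qquad R_y(t)=\frac{\mE|\y_t|^2}n .
\]
The functions $R_x$ and $R_y$ are nondecreasing, with values in $[\beta^2,\beta]$. For $t<1$, the pair $(\x_t,\y_t)$ is a smooth $L$-Lipschitz function of $A_t$.

Let $\dot A$ be an independent standard Gaussian matrix, and let $\sE$ denote expectation given $A_t$. Let $(\bu,\bv)$ be the derivative of $(\x_t,\y_t)$ in the direction $\dot A$. Given $A_t$, this is a centered Gaussian vector whose covariance has operator norm at most $L^2$. Let $\bc_t,\bd_t\in[0,L]^n$ list the standard deviations of the coordinates of $\bu$ and $\bv$. These are the volatilities of the coordinates of the martingales $\x_t$ and $\y_t$. In particular, $R_x'=\mE|\bc_t|^2/n$ and $R_y'=\mE|\bd_t|^2/n$. It\^o's formula for $\y_t^TA_t\x_t$ gives
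\begin{equation}\label{eq:ito}
\mE H(\x,\y)=n^{-3/2}\int_0^1\mE\,\sE\big[\bv^TA_t\bu+\y_t^T\dot A\bu+\bv^T\dot A\x_t\big]\,dt .
\end{equation}

The norms of these vectors concentrate. Any nonnegative random variable $S$ satisfies
\begin{equation}\label{eq:var}
\mE\big(S-\sqrt{\mE S^2}\big)^2\leq2\operatorname{Var}S .
\end{equation}
The norm $|\x_t|$ is $L$-Lipschitz in $A_t$. The norm $|\bc_t|$ is the Frobenius norm of the Jacobian of $\x_t$. The derivative of this Jacobian in a unit direction $E$ is
\[
(1-t)^{-1/2}\,\sE\big[(\partial_E\x)(A_t+\sqrt{1-t}\,\dot A)\otimes\dot A\big].
\]
By Bessel's inequality, it has Frobenius norm at most $L/\sqrt{1-t}$. The Gaussian Poincar\'e inequality and (\ref{eq:var}) now give
\begin{equation}\label{eq:conc}
\mE\big(|\x_t|-\sqrt{nR_x(t)}\big)^2\leq2L^2,\qquad
\mE\big(|\bc_t|-\sqrt{nR_x'(t)}\big)^2\leq\frac{2L^2}{1-t}.
\end{equation}
The same bounds hold for $\y_t$ and $\bd_t$.

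\subsection{Determining the random dual of one increment}

The law of $(\bu,\bv)$ depends on $A_t$, so we need a bound that holds for all such laws at once. Let $\cT_L$ be the set of centered Gaussian laws of $(\bu,\bv,\g,\h)\in(\mR^n)^4$ under which $(\g,\h)$ is standard and the covariance of $(\bu,\bv)$ has operator norm at most $L^2$. For such a law, $\sE$ denotes its expectation, and $\bc,\bd$ list the standard deviations of the coordinates of $\bu,\bv$. We write $\bar c,\bar d$ for the averages of the entries of $\bc,\bd$.

\begin{lemma}\label{lem:dual}
For $t,r_1,r_2\in[0,1]$, put $\sigma_1=\sqrt{r_1+t|\bd|^2/n}$ and $\sigma_2=\sqrt{r_2+t|\bc|^2/n}$. Then
\[
\mE\sup_{\cT_L}\Big\{\frac1n\sE\big[\sqrt t\,\bv^TG\bu+\sqrt{r_1}\,\g^T\bu+\sqrt{r_2}\,\h^T\bv\big]-\sigma_1\bar c-\sigma_2\bar d\Big\}\leq O(L^2n^{-1/4}).
\]
\end{lemma}

\begin{proof}
\emph{Fixing the variances.} Let $\eta=Ln^{-1/4}\leq1$. Add independent Gaussian noise to each coordinate of $\bu$ and $\bv$, so as to raise its standard deviation to the next positive multiple of $\eta$. The term $\sE[\cdots]$ does not change. The subtracted terms change by $O(L\eta)$, and the new law lies in $\cT_{2L}$. There are now at most $(2L/\eta)^{2n}$ possible pairs $(\bc,\bd)$.

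For each pair, let $S_{\bc,\bd}(A)$ be the supremum of $\frac1n\sE[\cdots]$ over the laws in $\cT_{2L}$ with these standard deviations. Since $\|\sE\bv\bu^T\|_F\leq4L^2\sqrt n$, this function of $A$ is $4L^2/n$-Lipschitz. By Gaussian concentration,
\[
\mE\max_{\bc,\bd}\big(S_{\bc,\bd}-\mE S_{\bc,\bd}\big)\leq O\big(L^2\sqrt{(\log n)/n}\big).
\]
It remains to bound $\mE S_{\bc,\bd}$ for one fixed pair.

\emph{Passing to spheres.} Introduce the Lagrangian
\[
\cL(\bu,\bv)=\sqrt t\,\bv^TG\bu+\sqrt{r_1}\,\g^T\bu+\sqrt{r_2}\,\h^T\bv
-\frac{\sigma_1}2\sum_j\Big(\frac{\bu_j^2}{\bc_j}-\bc_j\Big)-\frac{\sigma_2}2\sum_i\Big(\frac{\bv_i^2}{\bd_i}-\bd_i\Big).
\]
Both sums have mean zero under $\sE$. Replace $\bu$ and $\bv$ by their radial projections onto the spheres of radii $|\bc|$ and $|\bd|$. By (\ref{eq:var}) and the Poincar\'e inequality, each vector moves by $O(L)$ in $L^2$. We have $|\bc|,|\bd|\leq2L\sqrt n$ and $\sigma_1,\sigma_2\leq3L$, and all entries of $\bc,\bd$ are at least $\eta$. So $\sE\cL$ changes by $O((1+\|G\|)L^3\sqrt n/\eta)$. The law of $(\g,\h)$ is the same throughout $\cT_{2L}$. Therefore
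\[
\mE S_{\bc,\bd}\leq\frac1n\,\mE\max_{|\bu|=|\bc|,\ |\bv|=|\bd|}\cL(\bu,\bv)+O(L^2n^{-1/4}),
\]
where $G$, $\g$ and $\h$ are independent.

\emph{Comparing.} On these spheres,
\[
|\bd|^2|\bu-\bu'|^2+|\bc|^2|\bv-\bv'|^2-\|\bv\bu^T-\bv'\bu'^T\|_F^2
=2\big(|\bc|^2-\bu^T\bu'\big)\big(|\bd|^2-\bv^T\bv'\big)\geq0 .
\]
This is the comparison behind plain RDT. Condition on $(\g,\h)$ and apply the Sudakov--Fernique inequality for processes with equal means \cite{Cha05}. The expected maximum can only increase when $\bv^TG\bu$ is replaced by $(|\bd|\,\g'^T\bu+|\bc|\,\h'^T\bv)/\sqrt n$, where $\g',\h'$ are new standard Gaussian vectors.

The coefficient of $\bu_j$ is now $\sigma_1\zeta_j$, with $\zeta_j$ standard normal. Drop the spherical constraints and maximize over each coordinate:
\[
\mE\max_{w\in\mR}\sigma_1\Big(\zeta_jw-\frac{w^2}{2\bc_j}+\frac{\bc_j}2\Big)=\sigma_1\bc_j .
\]
The same computation applies to $\bv_i$. Summing over $i$ and $j$ completes the proof.
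\end{proof}

We apply the lemma in (\ref{eq:ito}), with $A_t/\sqrt{tn}$ in the role of $G$ and with $r_1=R_y(t)$, $r_2=R_x(t)$. Given $A_t$, the vectors $\g=\dot A^T\y_t/|\y_t|$ and $\h=\dot A\x_t/|\x_t|$ are standard Gaussian. They are correlated only through the component of $\h$ along $\y_t$. Resampling that component makes them independent, and changes the integrand of (\ref{eq:ito}), including the factor $n^{-3/2}$, by at most $L/n$.

By (\ref{eq:conc}), replacing $|\x_t|,|\y_t|,|\bc_t|,|\bd_t|$ by their root mean squares costs $O(L^2/\sqrt{n(1-t)})$, which is integrable in $t$. We obtain
\begin{equation}\label{eq:rd}
\mE H\leq\int_0^1\Big(\sqrt{(tR_y)'}\ \mE\bar c_t+\sqrt{(tR_x)'}\ \mE\bar d_t\Big)\,dt+O(L^2n^{-1/4}).
\end{equation}

\subsection{Handling the scalar problem}

For nondecreasing $p:[0,\beta]\to[0,\beta]$, let
\[
e(p)=\inf_{\gamma\text{ admissible}}\Big\{\Psi(\gamma)-\frac12\int_0^\beta\gamma p\Big\}.
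\]
Here $\gamma$ need not be monotone. Call two such functions $p,q$ \emph{compatible} if there are nondecreasing $a,b:[0,\beta]\to[0,\beta]$ such that, for all $s$,
\begin{equation}\label{eq:compat}
a(s)+b(s)=2s,\qquad
\int_{b(s)}^\beta p+\int_{a(s)}^\beta q\geq\beta^2-a(s)b(s),\qquad
\max(p(s),q(s))\geq s .
\end{equation}
Let $\Theta$ be the supremum of $e(p)+e(q)$ over compatible pairs. It depends only on $\beta$.

The supremum is attained. Indeed, $a$ and $b$ are $2$-Lipschitz, so by the Arzel\`a--Ascoli and Helly theorems a maximizing sequence has a pointwise convergent subsequence. The conditions (\ref{eq:compat}) pass to the limit, and $e$ is upper semicontinuous because it is an infimum of continuous functionals.

\begin{lemma}\label{lem:theta}
Every $L$-Lipschitz algorithm satisfies $\mE H\leq\Theta+O(L^2n^{-1/4})$.
\end{lemma}

\begin{proof}
Choose a uniformly random coordinate $j$, independent of everything else and known at time $0$. On an enlarged probability space, $d\x_{t,j}=\bc_{t,j}\,dB_t$ for a Brownian motion $B$. The deterministic clock $s=tR_y(t)$ is strictly increasing. In this clock, put
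\[
m_s=\x_{t,j},\qquad W_s=\int_0^t\sqrt{(\tau R_y(\tau))'}\,dB_\tau .
\]
Then $W$ is a Brownian motion up to time $R_y(1)\leq\beta$. At that time, let $m$ jump to a Bernoulli$(\x_{1,j})$ variable and stay there, and continue $W$ independently up to time $\beta$.

The process $m$ is a martingale with mean $\beta$, and $\mE[m_\beta W_\beta]$ is the integral of the first term in (\ref{eq:rd}). By (\ref{eq:weak}), this integral is at most $e(p)$, where $p(s)=\mE m_s^2$. The same construction for $\y$ bounds the second integral by $e(q)$.

It remains to check compatibility. Take the curve $(a,b)=(tR_x(t),tR_y(t))$, extend it by a straight segment to $(\beta,\beta)$, and parametrize it by $s=(a+b)/2$. On the first part, $p(b)=R_x(t)\geq a$ and $q(a)=R_y(t)\geq b$. On the segment, $p(b)=q(a)=\beta$. So $p(b)\geq a$ and $q(a)\geq b$ along the whole curve. Integrating $p(b)\,db+q(a)\,da\geq d(ab)$ gives the second condition in (\ref{eq:compat}). If $b(s)\leq s\leq a(s)$, then $p(s)\geq p(b(s))\geq a(s)\geq s$. Otherwise $q(s)\geq s$ in the same way.
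\end{proof}

Call a minimizer $\gamma$ of $\cP$ over $\cU$ \emph{marginal} if $\Gamma(s)=s$ for all $s\in[s_0,\beta)$, with $s_0$ as in Lemma \ref{lem:min}(ii).

\begin{theorem}\label{thm:crit}
Let $\beta\in(0,1)$, and let $\gamma$ minimize $\cP$ over $\cU$. Then $\Theta\leq2P$, and the following alternative holds.
\begin{enumerate}
\item[(a)] If $\gamma$ is marginal, then for every $\eps>0$ some $O(1)$-Lipschitz algorithm achieves $H\geq2P-\eps$ w.h.p.
\item[(b)] If $\gamma$ is not marginal, then every sequence of $o(n^{1/8})$-Lipschitz algorithms has $\limsup_n\mE H\leq\Theta<2P$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we have $\Gamma'(s_0)=1$, and (\ref{eq:strong}) gives $\mE[M_\beta W_\beta]\geq P$. Apply Lemma \ref{lem:amp} with $\lambda=\infty$ and $s_1$ close to $\beta$.

For the remaining claims, let $p,q,a,b$ attain $\Theta$. Let $\nu$ be the measure on $[0,\beta)$ with $\nu[0,s]=\gamma(s)$. Transport it by $a$ and by $b$:
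\[
\gamma_a(r)=\nu\{s:a(s)\leq r\},\qquad\gamma_b(r)=\nu\{s:b(s)\leq r\}.
\]
Both functions lie in $\cU$, because $\beta-a(s)$ and $\beta-b(s)$ are at most $2(\beta-s)$. We claim that
\begin{equation}\label{eq:concave}
\Psi(\gamma_a)+\Psi(\gamma_b)\leq2\Psi(\gamma).
\end{equation}
To see this, first replace $\gamma$ by $\min(\gamma,\lambda)$ and $\Psi$ by $\Psi_\lambda$. Then $\gamma/\lambda$, $\gamma_a/\lambda$ and $\gamma_b/\lambda$ are distribution functions on $[0,\beta]$, with the remaining mass at $\beta$. Since $a+b=2s$, the quantile function of the first is the average of the other two. The first term of (\ref{eq:change2}) is affine in the quantile function, and the second is concave by Theorem \ref{thm:bm}(b). Letting $\lambda\to\infty$ and using (F1) proves (\ref{eq:concave}).

By Fubini's theorem, $\int\gamma_b\,p=\int\nu(ds)\int_{b(s)}^\beta p$, and similarly for $\int\gamma_a\,q$. Also $\int s\gamma=\frac12\int(\beta^2-s^2)\,d\nu$ and $ab=s^2-(a-b)^2/4$. Together with (\ref{eq:compat}) and (\ref{eq:concave}), this gives
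\begin{align}
\Theta=e(p)+e(q)&\leq\Big(\Psi(\gamma_b)-\frac12\int\gamma_b\,p\Big)+\Big(\Psi(\gamma_a)-\frac12\int\gamma_a\,q\Big)\label{eq:chain}\\
&\leq2\Psi(\gamma)-\frac12\int(\beta^2-ab)\,d\nu\ =\ 2P-\frac18\int(a-b)^2\,d\nu .\nonumber
\end{align}
So $\Theta\leq2P$.

Suppose that $\Theta=2P$. Then $a(s)=b(s)=s$ for $\nu$-almost every $s$, so $\gamma_a=\gamma_b=\gamma$, and (\ref{eq:chain}) is an equality. Hence $\gamma$ attains the infima that define $e(p)$ and $e(q)$. These infima run over functions that need not be monotone. We may therefore perturb $\gamma$ by small multiples of $\pm{\bf 1}_{[r,r')}$, for any $s_0<r<r'<\beta$. By (F4), $p=q=\Gamma$ a.e.\ on $(s_0,\beta)$.

The last condition in (\ref{eq:compat}) now gives $\Gamma(s)\geq s$ on this interval. But $\gamma>0$ there, and $\int\gamma(\Gamma-s)=0$ by Lemma \ref{lem:min}(ii). Since $\Gamma$ is continuous, $\gamma$ is marginal. Together with Lemma \ref{lem:theta}, this proves (b).
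\end{proof}

\subsection{Checking tightness for small submatrices}

At time $s_0$ the diffusion is still Gaussian. We show that the identities forced by marginality at this one time cannot all hold when $\beta$ is small.

\begin{lemma}\label{lem:small}
If $\beta\leq1/41$, no minimizer of $\cP$ is marginal.
\end{lemma}

\begin{proof}
Suppose that $\gamma$ is marginal. Then $\mE C_s^2=1$ on $[s_0,\beta)$. By (F2), $\mE D_s^2=2\gamma(s)\,\mE C_s^3$ for a.e.\ such $s$, and by right-continuity this holds at $s_0$. Again by (F2), $\mE C_{s_0}\geq\int_{s_0}^\beta\gamma\geq\gamma(s_0)(\beta-s_0)$.

Put $\phi(z)=\Phi_x(s_0,h+\sqrt{s_0}\,z)$ and $\hat\gamma=\sqrt{s_0}\,\gamma(s_0)$. Evaluate $\phi$ and its derivatives at a standard normal $Z$. The relations above become
\begin{equation}\label{eq:moments}
\mE\phi=\beta,\qquad\mE\phi^2=\mE\phi'^2=s_0,\qquad
\mE\phi''^2=2\hat\gamma\,\mE\phi'^3,\qquad\hat\gamma\,(\beta-s_0)\leq\mE\phi' .
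\end{equation}

\emph{Hermite coefficients.} Let $\phi_j$ be the coefficients of $\phi$ in the orthonormal Hermite basis, so that $\phi_0=\beta$ and $\phi_1=\mE\phi'$. The identity $\mE\phi'^2=\mE\phi^2$ reads $\sum_{j\geq2}(j-1)\phi_j^2=\beta^2$. Consequently
\begin{equation}\label{eq:herm}
\mE\phi''^2=\sum_jj(j-1)\phi_j^2\geq2\beta^2,\qquad s_0\leq2\beta^2+\phi_1^2,\qquad|\phi_2|\leq\beta .
\end{equation}
In particular $\gamma(s_0)>0$. Since $\phi\geq0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:upper}
\phi_1^2=(\mE Z\phi)^2\leq\mE\phi\ \mE Z^2\phi=\beta(\beta+\sqrt2\,\phi_2)\leq(1+\sqrt2)\beta^2 .
\end{equation}

\emph{The third moment.} The function $\phi'$ is log-concave and symmetric about a point. Indeed, in (\ref{eq:ising}) the function $U_{zz}(t,\cdot)$ is even, and it is log-concave when $\theta(t)>0$ by \cite[Proposition 3.1]{Lop26a}. Both properties pass to $\lambda=\infty$, because the spatial derivatives for $\min(\gamma,\lambda)$ converge \cite[Lemma 3.4]{Che26}.

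We use the Gaussian convexity of W.-K. Chen \cite{Che23}. For a concave Lipschitz function $f$, a Brownian motion $B$ and $r>0$, the Bou\'e--Dupuis formula \cite{BD98} states that
\[
\frac1r\log\mE e^{rf(B_1)}=\sup_{w\text{ adapted}}\mE\Big[f\Big(B_1+\int_0^1w\Big)-\frac1{2r}\int_0^1w^2\Big].
\]
The bracket is jointly concave in $(w,r)$, so the left side is concave in $r$. Approximate $\log\phi'$ from above by such functions, all bounded above by $\sup\log\phi'$. We conclude that $r\mapsto\log\|\phi'\|_r$ is concave. Thus $\|\phi'\|_1\|\phi'\|_3\leq\|\phi'\|_2^2$, that is, $\mE\phi'^3\leq s_0^3/\phi_1^3$. With (\ref{eq:moments}) and (\ref{eq:herm}), this gives
\begin{equation}\label{eq:key}
\beta^2(\beta-s_0)\leq s_0^3/\phi_1^2 .
\end{equation}

\emph{A lower bound on $\phi_1$.} Write $\phi'=\chi(\phi)$. Since $\chi'(\phi)=\phi''/\phi'$ is nonincreasing, $\chi$ is concave on $(0,1)$. It is also positive and symmetric about $1/2$. So on $(0,1/2]$ the function $\chi(r)$ is nondecreasing, and $\chi(r)/r$ is nonincreasing.

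Let $S=\min(\phi,1-\phi)$. Then $\phi'=\chi(S)$ and $\mE\chi(S)^2=s_0\geq\mE S^2$. Hence $\{r\in(0,1/2]:\chi(r)\geq r\}$ is a nonempty interval $(0,r_0]$. Considering $S\leq r_0$ and $S>r_0$ separately, we find
\[
0\leq\mE\big[(\chi(S)-S)(\chi(S)+S)\big]\leq\big(\chi(r_0)+r_0\big)\,\mE[\chi(S)-S].
\]
Therefore
\begin{equation}\label{eq:lower}
\phi_1\geq\mE S\geq\mE\phi(1-\phi)=\beta-s_0 .
\end{equation}

\emph{The contradiction.} Put $\alpha=\phi_1^2/\beta^2$. By (\ref{eq:herm}) and (\ref{eq:upper}), we have $\alpha\leq1+\sqrt2$ and $s_0\leq(2+\alpha)\beta^2\leq5\beta^2$. By (\ref{eq:lower}), $\alpha\geq(1-5\beta)^2\geq1/2$. Dividing (\ref{eq:key}) by $\beta^4$ gives
\[
\frac1\beta\leq(2+\alpha)+\frac{(2+\alpha)^3}\alpha .
\]
The right side is convex in $\alpha>0$. It equals $33.75$ at $\alpha=1/2$, and $16+17\sqrt2<41$ at $\alpha=1+\sqrt2$. This contradicts $\beta\leq1/41$.
\end{proof}

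The second main result follows.

\begin{theorem}\label{thm:hard}
Let $\beta\in(0,1/41]$. There are $\delta,c>0$, depending only on $\beta$, with the following property. For every sequence of $L_n$-Lipschitz algorithms with $1\leq L_n=o(n^{1/8})$, and all large $n$,
\[
\mP\big(H(\x,\y)\geq(1-\delta)\OPT_n\big)\leq e^{-cn/L_n^2}.
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:small} and Theorems \ref{thm:crit} and \ref{thm:value} give
\[
\limsup_n\mE H\leq\Theta<2P\leq\liminf_n\mE\,\OPT_n .
\]
Choose $\delta\in(0,1)$ with $\Theta<2(1-\delta)P$. The variable $\OPT_n$ is $n^{-1/2}$-Lipschitz in $A$. Let $\Pi A$ be the projection of $A$ onto $\{\|G\|\leq3\}$. The variable $n^{-3/2}\y^T(\Pi A)\x$ is $O(L_n/\sqrt n)$-Lipschitz in $A$. It equals $H(\x,\y)$ outside an event of exponentially small probability, and its mean is $\mE H+o(1)$. Gaussian concentration for these two variables gives the claim. All bounds are uniform in the seed.
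\end{proof}

\section{Conclusion}

We have shown that the square LASP is efficiently solvable to any fixed relative accuracy when $\beta\geq1/4$. This establishes the absence of a gap suggested by the experiments of \cite{Sto26}, on a considerably wider range of $\beta$. When $\beta\leq1/41$, the class of algorithms that succeeds above $1/4$ misses the optimum by a constant factor. The negative result concerns Lipschitz algorithms and is not a lower bound against all polynomial-time algorithms.

We have not decided the range $1/41<\beta<1/4$, and we do not expect either endpoint to be sharp. Theorem \ref{thm:crit} reduces the attainability of the Parisi value in that range to a property of one scalar minimizer. We conjecture that this property changes exactly once. Unequal row and column dimensions also remain open, since rows and columns then carry different order parameters and Theorem \ref{thm:lop} no longer applies directly.

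\end{document}
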